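# The Rate of Exploration Potential in Concave Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration potential vanishes whenever an agent learns to act optimally, provided that optimal policies are strongly unique (Leike, 2016). We show that this implication does not preserve rates. In bandits with a concave Lipschitz mean reward on a $d$-dimensional set of arms, near-optimal arms can be found at rate $t^{-1/2}$, but the minimax rate of exploration potential is $t^{-2/(d+3)}$. The lower bound applies to every policy, and Thompson sampling attains the rate on average over time. Consequently the worst-case Bayesian regret of Thompson sampling is $T^{(d+1)/(d+3)}$ in every fixed dimension. All rates are up to logarithmic factors.

## 1 Introduction

A learning agent needs a way to tell how much exploring is left to do. Leike (2016) proposed *exploration potential* (EP): the posterior-expected error that the agent's model makes about the value of each environment's optimal policy. He used EP to bound the suboptimality of the greedy policy. He also proved that EP tends to $0$ under every asymptotically optimal policy when optimal policies are strongly unique. He left open how fast EP should converge. His experiments with finitely many arms use $t^{-1/2}$ as the benchmark.

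Bandits with concave rewards are a natural test of this benchmark, because they are much easier to optimize than to learn in full. Regret of order $\sqrt T$ is achievable in every dimension, up to logarithms (Agarwal et al., 2013; Fokkema et al., 2024). If EP measured only the exploration needed for acting well, some policy would drive it down at rate $t^{-1/2}$.

We prove that no policy does so once $d\ge2$. In the worst case, reaching exploration potential $\varepsilon$ takes $\varepsilon^{-(d+3)/2}$ steps up to logarithms, whereas finding an $\varepsilon$-optimal arm takes $\varepsilon^{-2}$. We show that this number of steps is both *sufficient* and *necessary*, with matching dependence on the Lipschitz constant.

The closest earlier work concerns Thompson sampling, whose one-step Bayesian regret is EP with the absolute value removed. Following the one-dimensional analysis of Bubeck et al. (2015), Bakhtiari et al. (2025) proved that Thompson sampling has regret $\tilde O(\sqrt T)$ when $d=1$. They also showed that its regret can stay linear for a number of steps exponential in $d$. To our knowledge, the growth in $T$ for fixed $d\ge2$ was unknown. We show that it is $\tilde\Theta(T^{(d+1)/(d+3)})$. Our lower bound also gives an exponential delay in high dimension, and it survives arbitrary additional exploration of comparable length.

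For an example, let the arms be the points of the unit disc. The reward is almost constant on a plateau of radius $1-\varepsilon$ and falls by $\varepsilon$ towards the rim. In one unknown direction the plateau extends to the rim, and the best arm lies at its tip. The tip is noticeable only along an arc of length about $\sqrt\varepsilon$. Locating it means testing about $\varepsilon^{-1/2}$ arcs with $\varepsilon^{-2}$ pulls each. Until then the model undervalues the best arm by about $\varepsilon$, although the agent can do very well by pulling the centre.

## 2 Preliminaries and Notation

Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$. The *arms* form a nonempty compact convex set $K\subseteq B$. Fix $L\ge1$, and let $\mathcal F$ be the set of concave $L$-Lipschitz functions $K\to[0,1]$. In the *environment* $f\in\mathcal F$, pulling arm $a$ gives a Bernoulli reward with mean $f(a)$. We write $f^*:=\max f$ and let $x_f$ be an optimal arm, chosen measurably.

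The history of the first $t$ pulls and rewards is $h_t$. Unless stated otherwise, expectations are over an environment drawn from a prior $w$ on $\mathcal F$ and the resulting interaction. The symbol $C_d$ denotes constants that depend only on $d$ and may change from line to line.

We use three known results.

**Optimization.** Let $K'\subseteq K$ be nonempty, compact and convex, and let $\varepsilon,\delta\in(0,1/2)$. There is a procedure $\mathrm{Opt}(K')$ that makes at most $C_d\varepsilon^{-2}\log^{C_d}(L/(\varepsilon\delta))$ pulls and returns $z\in K'$ and $v\in[0,1]$. For every $f\in\mathcal F$, with probability at least $1-\delta$,
$$
f(z)\ge\max_{K'}f-\varepsilon\qquad\text{and}\qquad|v-f(z)|\le\varepsilon. \tag{1}
$$
To obtain it, run an algorithm with high-probability regret $\tilde O(\sqrt T)$ (Agarwal et al., 2013; Fokkema et al., 2024) in the affine hull of $K'$. Let $z$ be the average of the arms it pulls, and let $v$ be the average reward from further pulls of $z$. Both outputs are functions of the history.

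**Polytope approximation** (Dudley, 1974). For nonempty compact convex $D\subseteq B$ and $\ell\in(0,1)$, some intersection $P$ of at most $C_d\ell^{-(d-1)/2}$ closed halfspaces satisfies $D\subseteq P\subseteq D+\ell B$.

**Self-concordant barriers** (Nesterov and Nemirovskii, 1994, Ch. 2). Every nonempty bounded open convex set $Q\subset\mathbb R^d$ carries a smooth function $\Phi$ with positive definite Hessians $H_x$ and the following properties. Here $\|u\|_x^2:=u^\top H_xu$.

- (B1) If $x\in Q$ and $\|y-x\|_x\le a<1$, then $y\in Q$ and $(1-a)^2H_x\preceq H_y\preceq(1-a)^{-2}H_x$.
- (B2) $\langle\nabla\Phi(x),y-x\rangle\le C_d$ for all $x,y\in Q$.

## 3 The Rate of Exploration Potential

### 3.1 Definition

An optimal policy for $f$ pulls $x_f$ forever, so Leike's definition takes the following form.

**Definition 1 (Exploration Potential).** Given a model $\hat f_t:K\to[0,1]$ computed from $h_t$,
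$$
\mathrm{EP}(h_t):=\mathbb E\big[\,|f^*-\hat f_t(x_f)|\ \big|\ h_t\big].
$$

As in Leike's bandit experiments, the model is the Bayes mean $\hat f_t:=\mathbb E[f\mid h_t]$ unless we say otherwise. Define
$$
\rho_t:=\min\Big\{1,\ \big(L^{d-1}/t^2\big)^{1/(d+3)}\Big\}.
$$
For $L=1$ this is $t^{-2/(d+3)}$. For all $t\ge1$ we have $\rho_t\ge t^{-1/2}$, $\rho_{2t}\ge\rho_t/2$, and
$$
t\rho_t^2\le(L/\rho_t)^{(d-1)/2},\quad\text{with equality if }\rho_t<1. \tag{2}
$$

**Theorem 2 (Minimax Rate).** *For all $d\ge1$, $L\ge1$ and $t\ge1$,*
$$
\frac{\rho_t}{32}\ \le\ \sup_{K,\,w}\ \inf_\pi\ \mathbb E^\pi[\mathrm{EP}(h_t)]\ \le\ C_d\,\rho_t\log^{C_d}(3Lt).
$$

The next two subsections prove the two inequalities.

### 3.2 Sufficiency

To make EP small, it is enough to find a set of good arms that contains $x_f$. Algorithm 1 does this without using the prior. It approaches the good arms from many directions, as in the polytope constructions of Dudley (1974) and Bronshteyn and Ivanov (1975).

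> **Algorithm 1 (Enclose).** Input: $\varepsilon\in(0,1/4]$. Put $\ell:=\varepsilon/L$.
>
> 1. Let $(z_0,v_0):=\mathrm{Opt}(K)$.
> 2. Take a $\sqrt\ell$-net $\mathcal N$ of the sphere of radius $2$, with $|\mathcal N|\le C_d\ell^{-(d-1)/2}$.
> 3. For each $y\in\mathcal N$, set $\mathrm{lo}:=0$, $\mathrm{hi}:=3$ and $z_y:=z_0$. While $\mathrm{hi}-\mathrm{lo}>\ell$:
>    - Put $m:=(\mathrm{lo}+\mathrm{hi})/2$ and $K':=K\cap(y+mB)$.
>    - If $K'\ne\emptyset$ and $(z,v):=\mathrm{Opt}(K')$ satisfies $v\ge v_0-3\varepsilon$, set $\mathrm{hi}:=m$ and $z_y:=z$. Otherwise set $\mathrm{lo}:=m$.
> 4. Return $v_0$ and $S:=K\cap(\mathrm{conv}\{z_y:y\in\mathcal N\}+2\ell B)$.

**Proposition 3 (Upper Bound).** *With a suitable confidence parameter in $\mathrm{Opt}$, Algorithm 1 stops within*
$$
N(\varepsilon):=C_d\,\varepsilon^{-2}(L/\varepsilon)^{(d-1)/2}\log^{C_d}(L/\varepsilon)
$$
*steps. For every prior and every $t\ge N(\varepsilon)$ we have $\mathbb E[\mathrm{EP}(h_t)]\le10\varepsilon$, whichever arms are pulled afterwards.*

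*Proof.* There are at most $C_d\ell^{-(d-1)/2}\log(1/\ell)$ calls to $\mathrm{Opt}$. Let $\delta$ be $\varepsilon$ divided by this number. This gives the bound on the number of steps, and all calls satisfy (1) with probability at least $1-\varepsilon$. Assume for now that they do.

We have $f^*-2\varepsilon\le v_0\le f^*+\varepsilon$. If $x_f\in K'$, then $v\ge f^*-2\varepsilon\ge v_0-3\varepsilon$, so the test succeeds. Hence the loop maintains $\mathrm{lo}<\|x_f-y\|$. It ends with
$$
\|z_y-y\|\le\|x_f-y\|+\ell\qquad\text{and}\qquad f(z_y)\ge v_0-4\varepsilon. \tag{3}
$$

We claim that $x_f\in S$. Let $p$ be the point of $\mathrm{conv}\{z_y\}$ nearest to $x_f$. Suppose that $\Delta:=\|x_f-p\|>0$, and put $u:=(x_f-p)/\Delta$. The ray from $x_f$ in direction $u$ meets the sphere of radius $2$ after a distance of at least $1$. Choose $y\in\mathcal N$ within $\sqrt\ell\le1/2$ of the meeting point. Then $\alpha:=\langle y-x_f,u\rangle\ge1/2$, and
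$$
\|y-x_f\|\le\sqrt{\alpha^2+\ell}\le\alpha+\ell,\qquad
\|y-z_y\|\ge\langle y-z_y,u\rangle\ge\langle y-p,u\rangle=\alpha+\Delta.
$$
By (3), $\Delta\le2\ell$, which proves the claim. Concavity and the Lipschitz bound now give
$$
x_f\in S\qquad\text{and}\qquad v_0-6\varepsilon\le f\le v_0+2\varepsilon\ \text{ on }S. \tag{4}
$$

Thus (4) holds with probability at least $1-\varepsilon$. Let $f'$ be a conditionally independent copy of $f$ given $h_t$. Since $S$ and $v_0$ are functions of $h_t$, statement (4) holds for $f'$ with the same probability. When it holds for both, $|f(x_f)-f'(x_f)|\le8\varepsilon$. By Jensen's inequality,
$$
\mathbb E[\mathrm{EP}(h_t)]\le\mathbb E|f(x_f)-f'(x_f)|\le8\varepsilon+2\varepsilon.\qquad\square
$$

For the upper bound of Theorem 2, take $\varepsilon:=c\,\rho_t\log^{c}(3Lt)$ with $c$ large in terms of $d$. If $\varepsilon>1/4$, the bound follows from $\mathrm{EP}\le1$. Otherwise (2) gives $\varepsilon^{-2}(L/\varepsilon)^{(d-1)/2}\le t(\rho_t/\varepsilon)^2$. Since $L/\varepsilon\le L\sqrt t$, we get $N(\varepsilon)\le t$.

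### 3.3 Necessity

The hard class modifies a ball in disjoint caps. This device is standard in the estimation of convex sets, where the same exponent appears (Guntuboyina, 2012). The high-dimensional example of Bakhtiari et al. (2025) also hides the optimal arm on a sphere. Here a plateau keeps the interior arms from revealing its position, so the bound applies to all policies.

**Proposition 4 (Lower Bound).** *Let $K=B$ and $t\ge1$. There is a finite class $\mathcal M_t\subset\mathcal F$, each member of which has a unique optimal arm, such that under the uniform prior*
$$
\mathbb E^\pi[\mathrm{EP}(h_\tau)]\ge\rho_t/32
$$
*for every policy $\pi$ and every stopping time $\tau\le t$. This holds for every model that is a history-dependent convex combination of members of $\mathcal M_t$.*

The condition on the model covers both of Leike's examples, the Bayes mixture and the MDL estimator.

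*Proof.* Put $\varepsilon:=\rho_t/8$, $\ell:=\varepsilon/L$ and $\eta:=1/(18\sqrt t)$. Note that $2\eta\le\varepsilon$.

Let $\mathcal U$ be a maximal set of unit vectors with pairwise distances at least $\sqrt{8\ell}$, and let $M:=|\mathcal U|$. The caps of Euclidean radius $\sqrt{8\ell}\le1$ around these vectors cover the sphere. A cap of radius $s\le1$ has normalized area at most $s^{d-1}/2$. By (2),
$$
M\ge2(L/\rho_t)^{(d-1)/2}\ge\max\{2,\,128\,t\varepsilon^2\}. \tag{5}
$$

Let $P_0:=(1-\ell)B$ and $P_u:=\mathrm{conv}(P_0\cup\{u\})$. Define
$$
f_0(x):=\tfrac12-L\,\mathrm{dist}(x,P_0),\qquad
f_u(x):=\tfrac12-\max\{L\,\mathrm{dist}(x,P_u),\ \eta\|x-u\|\},
$$
and set $\mathcal M_t:=\{f_u:u\in\mathcal U\}$. These functions are concave and $L$-Lipschitz, with values in $[\frac12-\varepsilon,\frac12]$. The unique optimal arm of $f_u$ is $u$, and its value is $\frac12$.

The sectors
$$
R_u:=\big\{x\in B\setminus P_0:\ \big\|x/\|x\|-u\big\|<\sqrt{2\ell}\big\}
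$$
are pairwise disjoint. We claim that $\mathrm{dist}(x,P_u)=\mathrm{dist}(x,P_0)$ for $x\in B\setminus R_u$. This is clear on $P_0$. Otherwise $n:=x/\|x\|$ satisfies $\langle n,u\rangle\le1-\ell$, so $P_u$ lies in the halfspace $\langle n,\cdot\rangle\le1-\ell$. Hence $\mathrm{dist}(x,P_u)\ge\|x\|-(1-\ell)=\mathrm{dist}(x,P_0)$. The reverse inequality follows from $P_0\subseteq P_u$. Consequently
$$
(f_u-f_0)^2\le4\eta^2+\varepsilon^2\mathbf 1_{R_u},\qquad f_{u'}(u)=\tfrac12-\varepsilon\ \text{ for }u'\ne u. \tag{6}
$$

Let $\mathbb P_0$ and $\mathbb P_u$ be the laws of $h_t$ in $f_0$ and $f_u$. For $p,p'\in[\frac38,\frac12]$, the Bernoulli divergence satisfies
$$
\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le5(p-p')^2.
$$
Each pull lies in at most one sector. The chain rule, (5) and (6) therefore give
$$
\frac1M\sum_u\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_u)\le5\Big(4\eta^2t+\frac{\varepsilon^2t}M\Big)\le5\Big(\frac1{81}+\frac1{128}\Big)<\frac18.
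$$
By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_0$ and $\mathbb P_u$ is at most $1/4$.

Write the model at time $\tau$ as $\sum_u\lambda_uf_u$. The weights are functions of $h_t$ and sum to $1$, so
$$
\frac1M\sum_u\mathbb E_u[\lambda_u]\le\frac1M\sum_u\mathbb E_0[\lambda_u]+\frac14=\frac1M+\frac14\le\frac34.
$$
By (6), the model undervalues the optimal arm of $f_u$ by exactly $\varepsilon(1-\lambda_u)$. Thus $\mathbb E[\mathrm{EP}(h_\tau)]\ge\varepsilon/4=\rho_t/32$. $\square$

This completes the proof of Theorem 2. The constant does not depend on $d$. In particular, even for $L=1$, expected EP can remain at least $1/64$ for $\lfloor2^{(d+3)/2}\rfloor$ steps under every policy.

The bound also applies to an agent that explores until EP falls below a threshold. In $\mathcal M_t$ we always have $\mathrm{EP}\le\rho_t/8$. Let $\tau$ be the first time that $\mathrm{EP}\le\rho_t/64$, truncated at $t$. Proposition 4 shows that, with probability at least $1/8$, the threshold is not reached by time $t$. Yet the centre of the ball is $1/(18\sqrt t)$-optimal from the start.

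At the price of a logarithmic factor, one countable class works for all $t$.

**Proposition 5 (A Single Countable Class).** *There is a prior on a countable class of environments with unique optimal arms such that, for every policy and every $t\ge2$,*
$$
\mathbb E^\pi[\mathrm{EP}(h_t)]\ge\frac{\rho_t}{1024\,(2+\log_2t)^4}.
$$

*Proof.* For $j\ge1$, spread prior mass $w_j:=1/(j(j+1))$ uniformly over $\mathcal M_{2^j}$. Fix $j:=\lceil\log_2t\rceil$. Let $W$ be the posterior mass of component $j$ at time $t$. Let $\mathbb P_j$, $\mathbb E_j$ and $\mathrm{EP}_j$ refer to the uniform prior on that component.

Every environment in the class has maximum $1/2$. Hence
$$
\mathrm{EP}(h_t)=\sum_{f,g}w(f\mid h_t)\,w(g\mid h_t)\big(\tfrac12-g(x_f)\big)\ge W^2\,\mathrm{EP}_j(h_t).
$$
Put $\varepsilon:=\rho_{2^j}/8\ge\rho_t/16$. Then $\mathrm{EP}_j\le\varepsilon$, and $\mathbb E_j[\mathrm{EP}_j(h_t)]\ge\varepsilon/4$ by Proposition 4. The density of $\mathbb P_j$ with respect to $\mathbb P$ on histories is $W/w_j$, so $\mathbb P_j(W<w_j/8)\le1/8$. Therefore
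$$
\mathbb E[\mathrm{EP}(h_t)]\ge w_j\,\mathbb E_j[W\,\mathrm{EP}_j(h_t)]\ge\frac{w_j^2}8\Big(\frac\varepsilon4-\frac\varepsilon8\Big)\ge\frac{w_j^2\rho_t}{1024}.\qquad\square
$$

Each of these environments satisfies $f_u(x)\le f_u^*-\eta\|x-u\|$ for some $\eta>0$. Arms whose values approach the optimum must therefore approach the optimal arm, which is the bandit form of Leike's strong uniqueness. That assumption is not uniform over the class, and Proposition 5 shows that it cannot transfer the rate of learning to EP.

## 4 Exploration Potential under Thompson Sampling

Thompson sampling draws an environment from the posterior and pulls its optimal arm. Given $h_t$, the next arm $a$ is independent of $f$ and has the same law as $x_f$. As in Russo and Van Roy (2016), this gives
$$
\mathbb E[f^*-f(a)\mid h_t]=\mathbb E[f^*-\hat f_t(x_f)\mid h_t]\le\mathrm{EP}(h_t). \tag{7}
$$
Let $\mathrm{BR}_T$ denote its expected total regret over $T$ steps.

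**Theorem 6 (Rate of Thompson Sampling).** *For every $K$ and every prior on $\mathcal F$, Thompson sampling satisfies*
$$
\mathrm{BR}_T\le\sum_{t=0}^{T-1}\mathbb E[\mathrm{EP}(h_t)]\le C_d\,T\rho_T\log^2(3LT).
$$
*For $K=B$ and every $T$, some prior gives $\mathrm{BR}_T\ge T\rho_T/32$.*

The upper bound rests on a geometric fact. If a model predicts a concave function well at most arms drawn from a distribution, then it also predicts the function's value at its maximizer. The only exception is when the maximizer lies in a small set, and this set does not depend on the function.

We begin with two lemmas about convex sets. The first is a version of the Macbeath-region coverings of Arya et al. (2017). We give a short proof of the form we need.

**Lemma 7 (Cells).** *Let $E\subseteq2B$ be nonempty, compact and convex, and let $\ell\in(0,1/2]$. Then $E$ can be partitioned into at most $C_d\ell^{-(d-1)/2}\log(1/\ell)$ Borel cells such that $x+4(y-x)\in E+\ell B$ whenever $x$ and $y$ share a cell.*

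*Proof.* Let $Q$ be the interior of $E+\ell B$, with barrier $\Phi$. Put $a:=1/24$ and $W(x,s):=\{y:\|y-x\|_x\le s\}$. Suppose that $x_1,\dots,x_N\in E$ have pairwise disjoint ellipsoids $W(x_i,a)$. We first bound $N$. By (B1),
$$
\int_{W(x_i,a)}\sqrt{\det H_y}\,dy\ge(1-a)^da^d\,\mathrm{vol}(B). \tag{8}
$$

Call the distance to $\partial Q$ the *depth*. Each point of $W(x_i,a)$ is the midpoint of $x_i$ and a point of $Q$, so its depth is at least $\ell/2$. The ellipsoids are thus covered by $O(\log(1/\ell))$ shells $\Sigma_s:=\{s\le\text{depth}<2s\}$ with $s\ge\ell/2$.

Since $Q\subseteq3B$ is convex, its surface area is at most $C_d$, and so $\mathrm{vol}(\Sigma_s)\le C_ds$. By (B2), $\|\nabla\Phi\|\le C_d/s$ on $\Sigma_s$. The map $\nabla\Phi$ is injective with Jacobian $\det H_y$, so
$$
\int_{\Sigma_s}\det H_y\,dy=\mathrm{vol}(\nabla\Phi(\Sigma_s))\le C_ds^{-d}.
$$
By Cauchy–Schwarz, $\int_{\Sigma_s}\sqrt{\det H_y}\,dy\le C_ds^{-(d-1)/2}$. Summing over the shells and comparing with (8) gives $N\le C_d\ell^{-(d-1)/2}\log(1/\ell)$.

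Now take a maximal such family. For each $x\in E$, the ellipsoid $W(x,a)$ meets some $W(x_i,a)$ at a point $z$. Two applications of (B1) give $\|x-z\|_{x_i}\le(1-a)^{-2}a\le2a$. Hence the sets $W(x_i,3a)$ cover $E$. Assign each point of $E$ to the first one that contains it. If $x,y\in W(x_i,3a)$, then $\|4y-3x-x_i\|_{x_i}\le21a<1$, so $4y-3x\in Q$. $\square$

The second lemma says that most of a measure lies near its floating body. It is in the spirit of the cap coverings of Bárány and Larman (1988).

**Lemma 8 (Floating Body).** *Let $q$ be a finite Borel measure on $K$, and let $\delta>0$ and $\ell\in(0,1)$. Let $D$ be the intersection of all compact convex $A\subseteq K$ with $q(K\setminus A)\le\delta$. Then*
$$
q\big(K\setminus(D+\ell B)\big)\le C_d\,\delta\,\ell^{-(d-1)/2}.
$$

*Proof.* Let $Y$ be a closed convex set disjoint from $D$. The compact convex sets $A\cap Y$ have empty intersection. By Helly's theorem, some $d+1$ of them already do. Hence $q(Y)\le(d+1)\delta$.

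If $D$ is empty, take $Y=\mathbb R^d$. Otherwise, Dudley's theorem covers the complement of $D+\ell B$ by $C_d\ell^{-(d-1)/2}$ open halfspaces disjoint from $D$. Each is an increasing union of closed halfspaces, so each has mass at most $(d+1)\delta$. $\square$

In the next two statements, $q$ is a probability measure on $K$, $\phi:K\to[0,1]$ is any Borel function, $\varepsilon\in(0,1/2]$, and $\ell:=\varepsilon/L$.

**Lemma 9 (Prediction at the Maximizer).** *There is a number $k$, depending only on $d$ and $\ell$, with $1\le k\le C_d\ell^{-(d-1)/2}\log^2(1/\ell)$ and the following property. For every $\delta\in(0,1)$ there is a Borel set $G\subseteq K$ with $q(K\setminus G)\le k\delta$ such that*
$$
|g(x)-\phi(x)|\le3s+2\varepsilon
$$
*whenever $x\in G$, $g\in\mathcal F$ and $s\ge0$ satisfy $g(x)\ge\max g-\varepsilon$ and $q\{|g-\phi|>s\}\le\delta$.*

*Proof.* Let $b:=\sup\{c:q\{\phi\ge c\}>\delta\}$, so that $q\{\phi>b\}\le\delta$. Divide $\{\phi\le b\}$ into the layers
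$$
K_0:=\{0\le b-\phi\le\varepsilon\},\qquad K_j:=\{2^{j-1}\varepsilon<b-\phi\le2^j\varepsilon\}\quad(1\le j\le\lceil\log_2(1/\varepsilon)\rceil).
$$
Any two points $x,y$ of one layer satisfy
$$
\phi(y)\ge2\phi(x)-b-\varepsilon. \tag{9}
$$
Let $D_j$ be the set from Lemma 8 for the restriction of $q$ to $K_j$. If $D_j$ is nonempty, partition $D_j+\ell B$ into cells by Lemma 7. To obtain $G$, remove from $K$:

1. the set $\{\phi>b\}$;
2. for each $j$, the points of $K_j$ outside $D_j+\ell B$;
3. for each $j$ and each cell $Z$ of $D_j+\ell B$, the points $x\in K_j\cap Z$ with $q\{y\in K\cap Z:\phi(y)\le\phi(x)\}\le\delta$.

The first step removes mass at most $\delta$. The second removes at most $C_d\delta\ell^{-(d-1)/2}$ per layer, and the third at most $\delta$ per cell. This gives the bound on $q(K\setminus G)$.

Now let $x,g,s$ be as in the statement, with $x\in K_j$, and put $\Delta:=g(x)-\phi(x)$. Call $y\in K$ *accurate* if $|g(y)-\phi(y)|\le s$. Every set of mass greater than $\delta$ contains an accurate point. Applying this to $\{\phi\ge c\}$ and letting $c\uparrow b$ gives
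$$
g(x)\ge b-s-\varepsilon. \tag{10}
$$
Since $\phi(x)\le b$, we have $\Delta\ge-s-\varepsilon$. It remains to bound $\Delta$ from above.

By (9) and (10), every accurate $y\in K_j$ satisfies
$$
g(y)\ge2\phi(x)-b-\varepsilon-s\ge g(x)-2(\Delta+s+\varepsilon).
$$
The set $\{g\ge g(x)-2(\Delta+s+\varepsilon)\}$ is compact and convex, and it omits mass at most $\delta$ from $K_j$. It therefore contains $D_j$.

Because $x$ was not removed, its cell contains an accurate point $y$ with $\phi(y)\le\phi(x)$. By Lemma 7, $x+4(y-x)$ is within $2\ell$ of some $z\in D_j$. Equivalently, $y$ is within $\ell/2$ of $(3x+z)/4$. Concavity and the Lipschitz bound give
$$
g(y)\ge\tfrac34g(x)+\tfrac14g(z)-\tfrac\varepsilon2\ge g(x)-\tfrac12(\Delta+s)-\varepsilon.
$$
On the other hand, $g(y)\le\phi(y)+s\le g(x)-\Delta+s$. Together these give $\Delta\le3s+2\varepsilon$. $\square$

**Proposition 10 (Bound by Prediction Error).** *Let $(g,X)$ be a random element of $\mathcal F\times K$ such that $X$ has law $q$ and $g(X)\ge\max g-\varepsilon$ almost surely. Then*
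$$
\mathbb E|g(X)-\phi(X)|\le3\varepsilon+\sqrt{\kappa\;\mathbb E\|g-\phi\|_{L^2(q)}^2},\qquad\kappa:=C_d\,\ell^{-(d-1)/2}\log^3(1/\ell).
$$

*Proof.* Let $n:=\lceil\log_2(k/\varepsilon)\rceil\le C_d\log(1/\ell)$. For $1\le i\le n$, let $G_i$ be the set from Lemma 9 with $\delta=2^{-i}$. Let $I$ be the least $i$ with $X\in G_i$, or $\infty$ if there is none. Then
$$
\mathbb P(I=\infty)\le k2^{-n}\le\varepsilon\qquad\text{and}\qquad\mathbb P(I=i)\le k2^{-(i-1)}.
$$
In particular, $\mathbb E[2^I;\,I<\infty]\le2kn$.

On $\{I<\infty\}$, Chebyshev's inequality lets us apply Lemma 9 with $s=2^{I/2}\|g-\phi\|_{L^2(q)}$. On $\{I=\infty\}$ the error is at most $1$. By Cauchy–Schwarz,
$$
\mathbb E|g(X)-\phi(X)|\le3\varepsilon+3\sqrt{2kn\;\mathbb E\|g-\phi\|^2_{L^2(q)}}.\qquad\square
$$

We finish with the information-theoretic argument of Russo and Van Roy (2016). As in Bubeck et al. (2015), we apply it to a discretized optimum and use that conditional means of concave functions are concave.

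*Proof of Theorem 6.* In the class $\mathcal M_T$ we have $\hat f_t\le\frac12=f^*$, so (7) is an equality. The lower bound then follows from Proposition 4.

For the upper bound we may assume $\rho_T<1$. Put $\varepsilon:=\rho_T/2$ and $\ell:=\varepsilon/L$. Partition $K$ into at most $C_d\ell^{-d}$ Borel sets of diameter at most $\ell$. Partition $[0,1]$ into $\lceil1/\varepsilon\rceil$ intervals of length at most $\varepsilon$. Let $J$ record which parts contain $x_f$ and $f^*$. Its entropy satisfies $\mathrm{Ent}(J)\le C_d\log(1/\ell)$.

Fix $h_t$. Let $g:=\mathbb E[f\mid h_t,J]\in\mathcal F$ and $m:=\mathbb E[f^*\mid h_t,J]$. The arm $x_f$ is $\varepsilon$-optimal in every environment with the same value of $J$. Hence
$$
m-\varepsilon\le g(x_f)\le\max g\le m,\qquad|f^*-m|\le\varepsilon.
$$
Thus $g(x_f)\ge\max g-\varepsilon$ and $|f^*-g(x_f)|\le2\varepsilon$. Apply Proposition 10 with $X=x_f$, with $q$ its posterior law, and with $\phi=\hat f_t$. This gives
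$$
\mathrm{EP}(h_t)\le5\varepsilon+\sqrt{\kappa\,e_t},\qquad e_t:=\mathbb E\big[\|g-\hat f_t\|^2_{L^2(q)}\ \big|\ h_t\big].
$$

Thompson sampling draws its next arm $a$ from $q$, independently of $f$ given $h_t$. The information about $J$ gained in this step is therefore $\mathbb E[\mathrm{kl}(g(a),\hat f_t(a))\mid h_t]$. By Pinsker's inequality it is at least $2e_t$. The chain rule for mutual information gives $\sum_t\mathbb E[e_t]\le\mathrm{Ent}(J)/2$. By Cauchy–Schwarz,
$$
\sum_{t=0}^{T-1}\mathbb E[\mathrm{EP}(h_t)]\le5\varepsilon T+C_d\sqrt{T\ell^{-(d-1)/2}}\,\log^2(1/\ell).
$$
Finally, $\ell^{-(d-1)/2}\le C_dT\rho_T^2$ by (2), and $1/\ell\le2L\sqrt T$. $\square$

For $L=1$, the worst-case regret is $\tilde\Theta(T^{1/2})$ on an interval, $\tilde\Theta(T^{3/5})$ in the plane, and $\tilde\Theta(T^{2/3})$ in three dimensions.

A warm start does not change these rates. Under the uniform prior on $\mathcal M_{2T}$, after $T$ free pulls chosen by any policy, the next $T$ steps of Thompson sampling still have regret at least $T\rho_T/64$.

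The Lipschitz assumption is essential from dimension two on. For $d=2$ and $L=T^2$ we have $\rho_T=1$, so Thompson sampling can have regret at least $T/32$ on bounded concave functions on a disc.

## 5 Discussion

Some changes to Definition 1 leave the lower bound intact. In our examples the model never overvalues an optimal arm, so keeping only the positive part of the error does not help. The bound also covers Leike's MinEP algorithm with any amount of lookahead, since it holds for all policies. Some restriction on the model is needed, however: the constant model $\hat f_t\equiv\frac12$ has zero exploration potential in $\mathcal M_t$ without learning anything.

Another change restores the rate $t^{-1/2}$. Following Dearden et al. (1999), Leike mentions comparing $f^*$ with $\max\hat f_t$ instead of $\hat f_t(x_f)$. After one call $(z,v)=\mathrm{Opt}(K)$, both $f^*$ and $f(z)$ lie in $[v-\varepsilon,v+2\varepsilon]$ with probability at least $1-\delta$. Since $\hat f_t(z)\le\max\hat f_t\le\mathbb E[f^*\mid h_t]$, it follows that
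$$
\mathbb E\big|f^*-\max\hat f_t\big|\le3\varepsilon+2\delta.
$$
The extra factor $(L/\varepsilon)^{(d-1)/2}$ is thus the cost of evaluating the model at each environment's own optimal arm. That choice forces the agent to trace the boundary of the set of good arms, when one point of the set would suffice for acting well.

Several questions remain. Are the logarithmic factors in Theorems 2 and 6 needed? Our examples have nearly flat plateaus, so what is the rate when all environments are strongly concave with a common modulus? Does Thompson sampling attain the rate at every time step, rather than on average? Does MinEP attain it?
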